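# On the consistency and robustness of species sampling mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract:** Full support of the mixing prior is the usual justification for a Bayesian mixture model. We determine what it guarantees for univariate location–scale normal mixtures, under a proper species sampling prior whose base measure charges every open set. Full support is necessary and sufficient for $L^1$-consistency at all densities with finite variance and finite entropy. At every other density, some prior with full support is inconsistent. We then add $o(n)$ arbitrary outliers, not depending on the sample, to $n$ observations. Consistency on the same class survives for every base measure if and only if the criterion for full support holds among the unobserved species, given any partition of $m$ observations, with $O(m)$ species and probability at least $e^{-O(m)}$. As an application, with a shifted Poisson number of species, symmetric Dirichlet weights withstand the outliers and equal weights do not, whatever the base measure.

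**MSC 2020 subject classifications:** Primary 62G20, 62F15; secondary 62G35.

**Keywords and phrases:** Bayesian nonparametrics, consistency of posteriors, normal mixtures, outliers, species sampling priors.

**Contents**

1. Introduction
2. General results
3. Illustrations
4. Discussion and conclusions

A. Proof of Theorem 2

B. Proofs of Theorem 3 and Proposition 4

## 1. Introduction

A nonparametric prior is given a large support so that the data can eventually overrule it. For proper species sampling priors, Bissiri and Ongaro [2] show that the support is full exactly when the largest weight is arbitrarily small with positive probability. Even geometric weights, or equal weights on a random number of species, pass this test, and they suggest that elaborate weights often bring little gain in density estimation.

This paper asks how much passing their test guarantees. At which densities does it force consistency? And what must be added to it if a vanishing fraction of the data is wrong?

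The literature on the first question gives sufficient conditions, following Schwartz [18] and Ghosal, Ghosh and Ramamoorthi [8]. Wu and Ghosal [20] derive the Kullback–Leibler property from a large support, under regularity and moment conditions on the true density. For Dirichlet location–scale mixtures, Tokdar [19] and Canale and De Blasi [4] obtain strong consistency under tail conditions on the base measure. The preprint [22] obtains it, for common prior specifications, from the Kullback–Leibler property and a logarithmic moment. Nguyen [15] shows that finite variance is necessary for Kullback–Leibler approximation by finite normal mixtures, and is sufficient within several classes, including the continuous positive densities of finite entropy. That a general prior with full support can be inconsistent has been known since Freedman [6]; see also Linero [13].

We show that, for univariate location–scale normal mixtures, full support of a proper species sampling prior guarantees consistency exactly at the densities with finite variance and finite entropy. No further condition on the weights, and no tail condition on the base measure, is needed.

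Closest to the second question is Hennig [9], who shows that distant points capture components of a maximum likelihood fit, and that estimating the number of components can repair the damage. Marusic, Avella Medina and Rush [14] study breakdown points of parametric posteriors. Camerlenghi, Corradin and Ongaro [3] add a contaminant term to Gibbs-type priors. We know of no earlier characterization of the weights that withstand outliers. Our main result gives one: the criterion of [2] must continue to hold, at an exponential cost at most, after any partition has been observed. This separates priors that have the same support.

Section 2 states the general results. Section 3 applies them to members of the four classes of priors considered in [2], and Section 4 discusses their scope. The longer proofs are in the appendices.

## 2. General results

Let $\mathbb X=\mathbb R\times(0,\infty)$. For $z=(\mu,\sigma)\in\mathbb X$, let $h(\cdot,z)$ be the normal density with mean $\mu$ and standard deviation $\sigma$. It satisfies
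$$h(x,z)\le \min\{1/\sigma,\ 1/(4|x-\mu|)\}.\tag{1}$$
A *base measure* is a diffuse probability measure $\alpha$ with support $\mathbb X$. Let $(P_j)_{j\ge1}$ be nonnegative random weights with sum one, and let $(Z_j)_{j\ge1}$ be i.i.d. from $\alpha$ and independent of the weights. Put
$$P=\sum_jP_j\delta_{Z_j},\qquad f_P=\sum_jP_jh(\cdot,Z_j).$$
The law $\Pi$ of $P$ is a proper species sampling prior. By [2, Theorem 2 and Corollary 3], it has full weak support if and only if $\mathbb P(\max_jP_j<\varepsilon)>0$ for all $\varepsilon>0$. Equivalently, for each $\varepsilon>0$ there is $L$ such that
$$\mathbb P\Big(P_1,\dots,P_L<\varepsilon,\ \sum_{j\le L}P_j>1-\varepsilon\Big)>0.\tag{2}$$

For $y\in\mathbb R^m$, the posterior $\Pi(\cdot\mid y)$ is given by Bayes' formula. We consider only vectors with $\mathbb E\prod_if_P(y_i)<\infty$, which excludes a Lebesgue null set. Throughout, $X_1,X_2,\dots$ are i.i.d. with density $f_0$, and $\|\cdot\|$ is the $L^1$ norm.

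**Definition.** The posterior is *robust* at $f_0$ if
$$\Pi(\|f_P-f_0\|>\gamma\mid X_1,\dots,X_n,y_n)\to0\quad\text{in probability}$$
for every $\gamma>0$ and every deterministic sequence $y_n\in\mathbb R^{m_n}$ with $0\le m_n=o(n)$. It is *consistent* at $f_0$ if this holds when $m_n\equiv0$.

Let $\mathcal F$ be the class of densities with finite variance and finite entropy, that is, with $\int (x^2+\log^+f_0)f_0<\infty$. The following members of $\mathcal F$ can be approximated only by mixtures with small weights.

**Proposition 1.** *Let $0<\varepsilon\le1/2$ and $r=\lceil4/\varepsilon\rceil$. Let $f_\varepsilon$ be the uniform density on $\bigcup_{i=1}^r[i,i+1/(2r)]$, and let $\Omega_\varepsilon=\{z:\sigma\ge1\text{ or }|\mu|\ge r+1\}$. Then*
$$\max_jP_j\le\varepsilon/2+\|f_P-f_\varepsilon\|,\qquad P(\Omega_\varepsilon)\le\|f_P-f_\varepsilon\|.$$

*Proof.* The $r$ intervals have total length $1/2$. For any $z$, at least $r-1$ of them are at distance $1/4$ or more from $\mu$. By (1), the complement of those $r-1$ intervals has mass at least $1/2$ under $h(\cdot,z)$, while its mass under $f_\varepsilon$ is $1/r$. Hence $P_j/2\le1/r+\|f_P-f_\varepsilon\|/2$. If $z\in\Omega_\varepsilon$, the complement of all $r$ intervals has mass at least $1/2$ under $h(\cdot,z)$, which gives the second bound. $\square$

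**Theorem 2.** *Fix any base measure.*

*i. The posterior is consistent at every $f_0\in\mathcal F$ if and only if $\Pi$ has full support.*

*ii. For every density $f_0\notin\mathcal F$ there is a law of the weights, with finitely many species almost surely, such that $\Pi$ has full support and the posterior is inconsistent at $f_0$. Along a subsequence of sample sizes, the posterior law of $\max_jP_j$ converges in probability to the point mass at one.*

To deal with outliers, let $J_1,\dots,J_m$ be labels that are conditionally i.i.d. with probabilities $(P_j)$, and independent of the atoms. Their ties define a partition $\mathcal C_m$ of $\{1,\dots,m\}$. For a partition $\pi$ of positive probability, write $\mathbb P_\pi=\mathbb P(\cdot\mid\mathcal C_m=\pi)$. Only such partitions are considered below.

A species $j\notin\{J_1,\dots,J_m\}$ is *unobserved*. Let $R$ be the total weight of the unobserved species, and let

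> $G(\varepsilon,L)$ be the event that some set of at most $L$ unobserved species, each of weight less than $\varepsilon$, has total weight greater than $1-\varepsilon$.

For $m=0$ this is the event in (2), up to the order of the species.

**Theorem 3.** *For a given law of the weights, the following are equivalent.*

*i. For every base measure, the posterior is robust at every $f_0\in\mathcal F$.*

*ii. For every base measure, the posterior is robust at every bounded density with compact support.*

*iii. For every $\varepsilon>0$ there is $C<\infty$ such that, for all $m\ge1$ and all partitions $\pi$ of $\{1,\dots,m\}$,*
$$\mathbb P_\pi\big(G(\varepsilon,Cm)\big)\ge e^{-Cm}.\tag{3}$$

When (3) fails, the proof constructs a base measure for which robustness fails. The next result is used to show that, for specific weights, no base measure can help.

**Proposition 4.** *Suppose that, for one base measure, the posterior is robust at every bounded density with compact support. Then $\Pi$ has full support, and for every $0<\varepsilon\le1/2$ there is $C<\infty$ such that, for all $m\ge1$ and all $\pi$,*
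$$\mathbb P_\pi\big(G(\varepsilon,Cm)\big)\ge e^{-Cm}\,\mathbb P_\pi(R\ge\varepsilon).\tag{4}$$

## 3. Illustrations

In this section $0<\varepsilon\le1/2$, and $\pi$ has $m$ elements and $k$ blocks. Constants in $O(\cdot)$ may depend on $\varepsilon$ and on the law of the weights, but not on $m$ or $\pi$. We write $(N)_k=N(N-1)\cdots(N-k+1)$. The following fact is immediate from the beta density.

**(B)** For fixed $c>0$, a beta law with both parameters in $[c,m/c]$ gives mass at least $e^{-O(m)}$ to any fixed open subinterval of $(0,1)$.

### 3.1. Poisson–Kingman models

**Proposition 5.** *Condition (3) holds for the Pitman–Yor weights with $0\le d<1$ and $\theta>-d$. It also holds for the normalized generalized gamma weights, with Lévy measure $\rho(dx)=\theta x^{-1-d}e^{-\tau x}dx$, where $0\le d<1$ and $\theta,\tau>0$.*

*Proof.* In the Pitman–Yor case, $R$ is $\mathrm{Beta}(\theta+kd,m-kd)$ under $\mathbb P_\pi$. Up to order, the normalized unobserved weights are stick-breaking weights with independent sticks $V_j\sim\mathrm{Beta}(1-d,\theta+kd+jd)$, independent of $R$ [17, Corollary 20]. Fix $L$ with $(1-\varepsilon/2)^L<\varepsilon/2$. If $R>1-\varepsilon/2$ and $V_1,\dots,V_L\in(\varepsilon/2,\varepsilon)$, then $G(\varepsilon,L)$ occurs. Now apply (B).

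In the second case, let $S$ be the sum of the Poisson points, and fix an integer $L\ge2/\varepsilon$. The event $G(\varepsilon,L)$ occurs if $L$ points are unobserved and lie in $[S',2S']$, where $S'$ is the sum of all the other points. Such points must be the $L$ largest, and $S'/S\ge1/(2L+1)$. The Mecke formula therefore gives
$$\mathbb P_\pi(G(\varepsilon,L))\ge\frac{(2L+1)^{-m}}{L!}\,\mathbb E_\pi\big[\rho([S,2S])^L\big].$$
By James, Lijoi and Prünster [10, Theorem 1], given $\pi$ and a latent variable $u>0$, the point observed in a block of size $n_b$ is gamma with shape $n_b-d$ and rate $\tau+u$, and the unobserved points have intensity $e^{-ux}\rho(dx)$. Thus $\mathbb E_\pi S\le m/\tau+\int x\rho(dx)$. Since $\rho([s,2s])\ge ce^{-s/c}$ for some $c>0$ and all $s>0$, Jensen's inequality yields (3). $\square$

### 3.2. Stick-breaking priors

With i.i.d. sticks, full support already gives robustness.

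**Proposition 6.** *Let $P_j=V_j\prod_{l<j}(1-V_l)$, where the $V_j$ are i.i.d. in $[0,1]$ and not almost surely zero. For any base measure, the posterior is robust on $\mathcal F$ if and only if $\Pi$ has full support.*

*Proof.* Necessity follows from Theorem 2. If the support is full, then $q=\mathbb P(\delta<V_1<\varepsilon)>0$ for some $\delta>0$ [2, Corollary 9]. Fix $L$ with $(1-\delta)^L<\varepsilon$. Consider the event that $V_1,\dots,V_L\in(\delta,\varepsilon)$ and all the labels exceed $L$. It implies $G(\varepsilon,L)$ and has probability at least $q^L(1-\varepsilon)^{Lm}$. Given this event, $(J_i-L)_{i\le m}$ has the original law of $(J_i)_{i\le m}$. So the event is independent of $\mathcal C_m$, and (3) follows. $\square$

### 3.3. Geometric frequencies

The next result covers the beta distributions used by Fuentes-García, Mena and Walker [7].

**Proposition 7.** *Let $P_j=W(1-W)^{j-1}$, where $0<W<1$ and zero is in the support of $W$. Suppose that, for some $C$,*
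$$\mathbb P\big(W\ge1/(CN)\mid W\le1/N\big)\ge e^{-CN}\qquad(N=1,2,\dots).$$
*Then (3) holds.*

*Proof.* Let $p_w=\mathbb P(\mathcal C_m=\pi\mid W=w)$ and $N=\lceil2/\varepsilon\rceil m$. For $w\le1/N$ we have $p_w\le w^{m-k}\le N^{k-m}$. For $1/(CN)\le w\le1/N$, using only the first $N$ species gives
$$p_w\ge(N)_k(w/e)^m\ge(2eC)^{-m}N^{k-m}.$$
Hence $\mathbb P_\pi(1/(CN)\le W\le1/N)\ge e^{-O(m)}\mathbb P_\pi(W\le1/N)$.

Next, fix $\delta>0$ with $\mathbb P(\delta\le W<\varepsilon)>0$. If $\delta\le w'<\varepsilon\le w$, comparing the weights term by term gives $p_{w'}\ge\delta^mp_w$. Hence $\mathbb P_\pi(\delta\le W<\varepsilon)\ge e^{-O(m)}\mathbb P_\pi(W\ge\varepsilon)$. The two comparisons show that
$$\mathbb P_\pi\big(\min\{\delta,1/(CN)\}\le W<\varepsilon\big)\ge e^{-O(m)}.$$

For $w$ in this range, the least $L$ with $(1-w)^L<\varepsilon$ is $O(m)$. Given $W=w$, the event that all the labels exceed $L$ implies $G(\varepsilon,L)$, is independent of $\mathcal C_m$, and has probability at least $(\varepsilon/2)^m$. $\square$

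### 3.4. Finite number of species

Let the number of species $K$ be finite almost surely. Both priors below have full support whenever $K$ is unbounded.

**Proposition 8.** *Fix any base measure.*

*i. If the weights all equal $1/K$, the posterior is robust on $\mathcal F$ if and only if, for some $C$,*
$$\mathbb P(k\le K\le Ck)\ge e^{-Ck}\qquad(k\ge1).\tag{5}$$

*ii. If the weights are $\mathrm{Dirichlet}(\theta,\dots,\theta)$ given $K$, with $\theta>0$ fixed, the posterior is robust on $\mathcal F$ if and only if, for some $C$,*
$$\mathbb P(k<K\le Ck)\ge e^{-Ck}\,\mathbb P(K\ge k)\qquad(k\ge1).\tag{6}$$

*Proof.* i. Here $\mathbb P(\mathcal C_m=\pi\mid K)=(K)_k/K^m\le k^{k-m}$. Assume (5) and let $N=\lceil2/\varepsilon\rceil k$. If $N\le K\le CN$, this probability is at least $2^{-k}K^{k-m}\ge e^{-O(m)}k^{k-m}$, and $\mathcal C_m=\pi$ implies $G(\varepsilon,CN)$. This proves (3).

Conversely, apply (4) with $\varepsilon=1/4$ and with $\pi$ made of $k$ singletons. The event $G(1/4,Ck)$ forces $4k\le K\le2Ck$. If $K\ge2k$, then $\pi$ has conditional probability at least $2^{-k}$, and $R\ge1/2$. Thus
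$$\mathbb P(4k\le K\le2Ck)\ge e^{-(C+1)k}\,\mathbb P(K\ge2k).$$
Full support gives $\mathbb P(K\ge2)>0$. Iterating over $k=1,2,4,\dots$ gives $\mathbb P(K\ge2k)\ge e^{-O(k)}$ for all $k$. Substituting this into the display proves (5).

ii. For $K\ge k$,
$$\mathbb P(\mathcal C_m=\pi\mid K)=c_\pi\frac{(K)_k}{\prod_{i=0}^{m-1}(K\theta+i)}=c_\pi\,e^{O(m)}(K+m)^{k-m},\tag{7}$$
uniformly in $K$, where $c_\pi$ does not depend on $K$. Indeed, the denominator is $e^{O(m)}(K+m)^m$, while $e^{-k}K^k\le(K)_k\le K^k$ and $(1+m/K)^k\le e^m$. Given $\pi$ and $K>k$, the variable $R$ is $\mathrm{Beta}((K-k)\theta,k\theta+m)$. It is independent of the normalized unobserved weights, which are symmetric Dirichlet.

Assume (6), and fix an integer $r$ with $(\theta+1)/(r\theta+1)\le\varepsilon^2/2$. Applying (6) $r$ times and then using (7) gives
$$\mathbb P_\pi\big(k+r\le K\le C(k+r)\big)\ge e^{-O(m)}.$$
For such $K$, (B) shows that $R>1-\varepsilon$ with probability at least $e^{-O(m)}$. The squares of the normalized unobserved weights have expected sum at most $\varepsilon^2/2$, so these weights are all below $\varepsilon$ with probability at least $1/2$. This proves (3).

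Conversely, let $\pi$ consist of $m$ singletons, so that $c_\pi=\theta^m$. For $K>m$, the variable $R$ stochastically dominates $\mathrm{Beta}(\theta,m\theta+m)$. By (4), (7) and (B), there is an integer $C\ge1$ such that, with $L=Cm$,
$$\mathbb P\big(\mathcal C_m=\pi,\ G(1/4,L)\big)\ge e^{-L}\,\mathbb P(K>m).\tag{8}$$
The event on the left forces $K>m+1$.

If $K\ge4L$, the total weight of $L$ given unobserved species is $\mathrm{Beta}(L\theta,(K-L)\theta+m)$. Its moment of order $u=\lceil K\theta/4\rceil$ is at most $2^{-u}$. Markov's inequality and a union bound give
$$\mathbb P_\pi(G(1/4,L)\mid K)\le(eK/L)^L(2/3)^{K\theta/4}.$$
This is at most $e^{-L}/2$ for $K>C'm$, if the constant $C'$ is large. So (8) yields $\mathbb P(m+1<K\le C'm)\ge\frac12e^{-Cm}\mathbb P(K\ge m+1)$, which gives (6) for $k\ge2$. The case $k=1$ follows from full support, after enlarging the constant. $\square$

For example, if $\mathbb P(K=k)\propto\exp(-k^a)$ with $a>0$, equal weights are robust exactly when $a\le1$, and Dirichlet weights exactly when $a\le2$. If $K-1$ is Poisson, (6) holds and (5) fails.

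## 4. Discussion and conclusions

On the class $\mathcal F$ and with clean data, all weights with full support are equally good as far as consistency is concerned. This supports the preference for simple weights expressed in [2]. Outside $\mathcal F$ a particular prior may still be consistent, but its support alone does not imply this.

Outliers reveal a difference among the simple priors. A set of $m$ outliers can occupy $m$ components. Dirichlet weights can make those components light. Equal weights can only dilute them, by taking $K$ much larger than $m$. Under a Poisson law this costs order $m\log m$ in log prior probability, which can exceed order $n$ even though $m=o(n)$. Geometric weights with a beta parameter are almost as simple, and they are robust.

Our results concern the univariate location–scale normal kernel and outliers that do not depend on the sample. For one prescribed base measure and general weights, (3) is sufficient and (4) is necessary. We have not determined the exact condition in that setting, except for the families in Propositions 6 and 8.

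## Appendix A: Proof of Theorem 2

Given the weights, labels and atoms, let $Y_i$ have density $h(\cdot,Z_{J_i})$, independently for $i\le m$. Define $\mathbb P(\cdot\mid y)$ by weighting $\mathbb P$ with $\prod_ih(y_i,Z_{J_i})$ and normalizing. Under this measure $P$ has law $\Pi(\cdot\mid y)$. Since the atoms are i.i.d., the following two facts hold under $\mathbb P(\cdot\mid y)$.

**(I)** Given $\mathcal C_m=\pi$, the weights and labels have law $\mathbb P_\pi$ and are independent of $(Z_{J_i})_{i\le m}$.

**(II)** Given the weights, labels and observed atoms, the unobserved atoms are i.i.d. from $\alpha$.

The posterior probability of $\{\|f_P-f_0\|>\gamma\}$ is $N_n/D_n$, where
$$D_n=\int\prod_{i\le n}\frac{f_P(X_i)}{f_0(X_i)}\,\Pi(dP\mid y)$$
and $N_n$ is the same integral restricted to that set. We bound the two terms separately, as in [18] and Barron, Schervish and Wasserman [1].

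The tests are built from sets in the manner of Yatracos [21]. We use the result of Kalai, Moitra and Valiant [11] that a nonzero linear combination of $k$ univariate normal densities with distinct variances has at most $2(k-1)$ zeros. The concentration inequalities used below are in [5].

**Lemma 9.** *For every density $f_0$ and every $\gamma>0$ there is $c>0$ with the following property. For all large $n$, and all $y\in\mathbb R^m$ with $0\le m\le cn$, the probability that $N_n>e^{-cn}$ is at most $e^{-cn}$.*

*Proof.* Let $\tau>0$ be small and $m\le\tau n$. Let $T$ be the set of unobserved species with $P_j\le1/(\tau n)$. At most $2\tau n$ species lie outside $T$, and $\sum_{j\in T}P_j^2\le1/(\tau n)$. Put $f_\alpha=\int h(\cdot,z)\,\alpha(dz)$ and
$$\Delta=\Big\|\sum_{j\in T}P_j\{h(\cdot,Z_j)-f_\alpha\}\Big\|.$$
Condition on the weights and labels, and use (II). Truncating $h$ at a level $M$ and bounding the variance of the truncated part gives
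$$\mathbb E\Delta\le\int\min\Big\{2f_\alpha,\sqrt{Mf_\alpha/(\tau n)}\Big\}\,dx+2\iint h\,\mathbb I_{\{h>M\}}\,dx\,d\alpha.$$
By dominated convergence, this is at most $\gamma/16$ if first $M$ and then $n$ are large. Changing $Z_j$ changes $\Delta$ by at most $2P_j$. The bounded differences inequality therefore gives
$$\mathbb P(\Delta>\gamma/8\mid y)\le e^{-\gamma^2\tau n/512}.$$

Suppose that $\Delta\le\gamma/8$ and $\|f_P-f_0\|>\gamma$. Approximate $f_\alpha$ and $f_0$ by fixed finite normal mixtures, each with error less than $\gamma/8$. For large $n$, we obtain a linear combination $u$ of at most $3\tau n$ normal densities with $\int u=0$ and $\|f_P-f_0-u\|<3\gamma/8$. A small perturbation makes the variances distinct. Up to a finite set, $A=\{u>0\}$ is then a union of at most $3\tau n$ intervals, and
$$\int_A(f_P-f_0)\ge\|u\|/2-3\gamma/16>\gamma/8.$$

Let $\Phi_n$ be the event that, for some union of at most $3\tau n$ intervals, the empirical frequency differs from the $f_0$-probability by more than $\gamma/16$. These unions form a class of Vapnik–Chervonenkis dimension at most $6\tau n$. Under $f_0$, the probability of $\Phi_n$ is thus at most
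$$8\{e/(6\tau)\}^{6\tau n}e^{-n\gamma^2/8192}.$$
Fix $\tau$ so that this decays exponentially. Under any $f_P$ as above, Hoeffding's inequality bounds the probability of $\Phi_n^c$ by $e^{-n\gamma^2/128}$. By Fubini's theorem, $N_n\mathbb I_{\Phi_n^c}$ has expectation at most $e^{-\gamma^2\tau n/512}+e^{-n\gamma^2/128}$. Markov's inequality completes the proof. $\square$

With Schwartz's lower bound on $D_n$, Lemma 9 also shows that the Kullback–Leibler property alone implies consistency for these mixtures.

For $\sigma>\sigma'$, a direct calculation gives
$$\inf_x\frac{h(x,z)}{h(x,z')}=\frac{\sigma'}{\sigma}\exp\Big\{-\frac{(\mu-\mu')^2}{2(\sigma^2-\sigma'^2)}\Big\}.\tag{9}$$
So for each $z'$ and $0<t<1$, we have $h(\cdot,z)\ge(1-t)h(\cdot,z')$ for all $z$ in a nonempty open set.

**Lemma 10.** *Let $f_0\in\mathcal F$ and $\delta>0$. There are $\varepsilon,a\in(0,1)$ and a positive function $g$ with $\int f_0\log^+(f_0/g)<\delta$ such that, for all $m\ge0$, $y\in\mathbb R^m$ and $L>0$,*
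$$\Pi(f_P\ge g\mid y)\ge a^L\,\mathbb P(G(\varepsilon,L)\mid y).$$

*Proof.* Define $t$ by $-4\log(1-t)=\delta$, and let $\phi$ be the standard normal density. Take finite normal mixtures $g_l\to f_0$ almost everywhere. The functions $\log^+[f_0/\{(1-t)g_l+t\phi\}]$ are dominated by $\log^+\{f_0/(t\phi)\}$, which is $f_0$-integrable. Their limit is at most $\delta/4$. Hence some finite mixture $g_*=\sum_{i\le r}p_ih(\cdot,z_i)$ satisfies $\int f_0\log^+(f_0/g_*)<\delta/2$. Put $g=(1-t)^2g_*$ and $\varepsilon=t/(r+1)$.

By (9), there are nonempty open sets $U_i$ on which $h(\cdot,z)\ge(1-t)h(\cdot,z_i)$. Choose $0<a<\min_i\alpha(U_i)$. On $G(\varepsilon,L)$, assign the species that witness this event to $r$ successive groups, closing group $i$ as soon as its weight reaches $(1-t)p_i$. This is possible because it uses weight at most $1-t+r\varepsilon=1-\varepsilon$. By (II), with conditional probability at least $a^L$ the atoms of group $i$ all lie in $U_i$, for every $i$. In that case $f_P\ge g$. $\square$

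For a finite probability vector $p$, let $\ell_n(p)$ be the marginal likelihood of $X_1,\dots,X_n$ when the weights are fixed at $p$. It is positive and finite almost surely. The next proof combines the compactification of Kiefer and Wolfowitz [12] with a mixed likelihood ratio like that of Pfanzagl [16].

**Lemma 11.** *Let $f_0\notin\mathcal F$, $k\ge1$ and $0<\theta<1$. There is a finite probability vector $p$ with $p_1=1-\theta$ such that $\ell_n(q)/\ell_n(p)\to0$ almost surely, for every $q$ of length at most $k$.*

*Proof.* Extend $h(x,\cdot)$ by zero to $\bar{\mathbb X}=[-\infty,\infty]\times[0,\infty]$. At each point of $\bar{\mathbb X}$, the extension is continuous for all but at most one $x$. For $\mathbf z\in\bar{\mathbb X}^k$ put $s_{\mathbf z}=\sum_{j\le k}h(\cdot,z_j)$. We claim that
$$\int f_0\log(1+f_0/s_{\mathbf z})=\infty.$$
Indeed, $s_{\mathbf z}\le\psi=Ae^{-2bx^2}$ for some $A\ge1$ and $b>0$. On $\{f_0>0\}$,
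$$\log^+f_0\le\log^+(f_0/\psi)+\log A,\qquad bx^2\le\log^+(f_0/\psi)+Ae^{-bx^2}/f_0.$$
So a finite integral would imply $f_0\in\mathcal F$.

Let $C=1+\log(4k/\theta)$. By monotone convergence, every $\mathbf z$ has an open neighborhood $U$ with $\int f_0\log(1+f_0/s_U)>C$, where $s_U=\sup_{\mathbf z'\in U}s_{\mathbf z'}$. Take a finite subcover. By Fatou's lemma, some finite mixture $g=\sum_{i\le r}p_i'h(\cdot,z_i')$ satisfies $\int f_0\log(1+g/s_U)>C$ for every $U$ in the subcover. By the strong law of large numbers, almost surely for all large $n$,
$$\prod_{i\le n}(s_{\mathbf z}+g)(X_i)\ge e^{Cn}\prod_{i\le n}s_{\mathbf z}(X_i)\quad\text{for all }\mathbf z.$$

Let $p$ consist of $1-\theta$, then $k$ entries $\theta/(2k)$, and then $\theta p_1'/2,\dots,\theta p_r'/2$. By (9), with some probability $a>0$ the last $r$ atoms satisfy $h(\cdot,z)\ge h(\cdot,z_i')/2$, respectively. The mixture density is then at least $\theta(s_{\mathbf z}+g)/(4k)$, where $\mathbf z$ lists the middle $k$ atoms. Hence
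$$\ell_n(p)\ge ae^n\int\prod_{i\le n}s_{\mathbf z}(X_i)\,\alpha^{\otimes k}(d\mathbf z)\ge ae^n\ell_n(q).\qquad\square$$

*Proof of Theorem 2.* i. If the support is not full, then $\max_jP_j\ge\varepsilon$ almost surely for some $0<\varepsilon\le1/2$. By Proposition 1, consistency fails at $f_\varepsilon$.

If the support is full, take $c$ from Lemma 9 and apply Lemma 10 with $\delta=c/2$. By the strong law, almost surely for all large $n$,
$$D_n\ge a^L\,\mathbb P(G(\varepsilon,L)\mid y)\,e^{-cn/2}.\tag{10}$$
For $m=0$, the probability in (10) is positive for some fixed $L$, by (2). Lemma 9 then gives $N_n/D_n\to0$.

ii. Let $u^{(l)}$ be the uniform vector of length $l$. Choose $p^{(l)}$ recursively by Lemma 11, with $\theta=1/(l+1)$ and with $k$ the largest length among $u^{(1)},\dots,u^{(l)},p^{(1)},\dots,p^{(l-1)}$. Give each of $u^{(l)}$ and $p^{(l)}$ prior mass proportional to a number $w_l>0$, chosen as follows.

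Once $w_1,\dots,w_l$ are fixed, choose $n_l>n_{l-1}$ so large that, at $n=n_l$ and with probability at least $1-1/l$,
$$\sum_{i\le l}w_i\ell_n(u^{(i)})+\sum_{i<l}w_i\ell_n(p^{(i)})\le w_l\ell_n(p^{(l)})/l.$$
For every $q$, the ratio $\ell_n(q)/\prod_if_0(X_i)$ has expectation at most one. By Markov's inequality, if $\sum_{i>l}w_i$ is small enough, the sum of all terms with $i>l$ obeys the same bound with probability at least $1-1/l$. Impose this restriction on the later choices.

The prior has full support because it charges every $u^{(l)}$. At sample size $n_l$, the posterior probability of $p^{(l)}$ tends to one in probability. Under $p^{(l)}$ we have $P_1=l/(l+1)$, so $f_P$ is within $2/(l+1)$ of a normal density. The normal densities form a closed subset of $L^1$ that does not contain $f_0$, and inconsistency follows. $\square$

## Appendix B: Proofs of Theorem 3 and Proposition 4

We first show that outliers can impose any partition. In the next two lemmas, the atoms have a law $\beta$ whose support need not be $\mathbb X$. For a Borel set $B\subset\mathbb X$, define
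$$E(\pi,B)=\{\mathcal C_m=\pi,\ Z_{J_1},\dots,Z_{J_m}\in B\}.$$
Put $H_t(z)=\int_t^{t+1}h(x,z)\,dx$. Say that $\beta$ *separates in* $B$ if, for every $\eta>0$, there is an infinite sequence of values of $t$ for which the sets
$$S_t=\Big\{z\in\operatorname{supp}\beta:\ H_t(z)>\eta\int H_t\,d\beta\Big\}$$
are pairwise disjoint subsets of $B$.

**Lemma 12.** *If $\beta$ separates in $B$, then for every $\pi$ and $\xi>0$ there is a product of intervals $I\subset\mathbb R^m$ such that $\mathbb P(E(\pi,B)\mid Y\in I)>1-\xi$.*

*Proof.* Let the blocks of $\pi$ have sizes $n_1,\dots,n_k$, and let $0<\eta<1$. Among the disjoint sets $S_t$, select $S_{t_1},\dots,S_{t_k}$, each of measure less than $\eta$. Define $I$ by requiring $y_i\in[t_b,t_b+1]$ for each $i$ in block $b$. Put
$$u_b=H_{t_b}\Big/\Big(\int H_{t_b}^{n_b}\,d\beta\Big)^{1/n_b}.$$
Then $\int u_b^{n_b}d\beta=1$, and $u_b\le\eta$ almost everywhere outside $S_{t_b}$.

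Given $Y\in I$, a partition $\pi'$ has probability proportional to
$$\mathbb P(\mathcal C_m=\pi')\prod_{A\in\pi'}\lambda(A),\qquad\lambda(A)=\int\prod_bu_b^{r_b}\,d\beta,$$
where $r_b$ counts the elements of $A$ in block $b$ of $\pi$. If $A$ is a block of $\pi$, then $\lambda(A)=1$.

Otherwise, for each $b$, either $r_b<n_b$, or $r_{b'}>0$ for some $b'\ne b$. In the first case, Hölder's inequality bounds the integral over $S_{t_b}$ by $\beta(S_{t_b})^{1-r_b/n_b}\le\eta^{1/m}$. In the second case that integral is at most $\eta$. The integral outside all the $S_{t_b}$ is also at most $\eta$. Thus $\lambda(A)\le(k+1)\eta^{1/m}$.

Every $\pi'\ne\pi$ has such a block, so the conditional probability of $\pi$ tends to one as $\eta\to0$. Given $\pi$ and $Y\in I$, the atom of block $b$ has law $u_b^{n_b}d\beta$. It therefore lies outside $B$ with probability at most $\eta$. $\square$

By averaging over $I$, the inequality in Lemma 12 yields a vector $y$ with finite marginal likelihood such that
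$$\mathbb P(E(\pi,B)\mid y)>1-\xi.\tag{11}$$

For $\Sigma\ge3$, let $\Gamma_\Sigma\subset[-1,1]\times[1,\Sigma]$ be the curve
$$z(s)=(s\sigma_s^2,\sigma_s),\qquad\sigma_s^{-2}=\Sigma^{-2}+2s^3,\qquad0\le s\le\Sigma^{-2}.$$
Let $\nu_\Sigma$ be the law of $z(s)$ when $s$ is uniform.

**Lemma 13.** *i. Every base measure separates in $\Omega_\varepsilon$.*

*ii. Let $\Lambda$ be a compact subset of $\{z\in\mathbb X:\sigma<\Sigma\}$. If $\beta$ is carried by $\Lambda\cup\Gamma_\Sigma$ and dominates a positive multiple of $\nu_\Sigma$, then $\beta$ separates in $\Gamma_\Sigma$.*

*Proof.* i. Let $Q_M=\{|\mu|\le M,\ \sigma\le M\}$. For $t>M$, we have $H_t\le e^{-(t-M)^2/(2M^2)}$ on $Q_M$. Integrating over $\{|\mu|<1,\ 2M<\sigma<3M\}$ gives $\int H_t\,d\alpha\ge c_Me^{-(t+2)^2/(8M^2)}$ with $c_M>0$. So $S_t$ misses $Q_M$ for all large $t$. On the other hand, (1) shows that each $S_t$ is contained in some $Q_{M'}$. We can therefore choose disjoint sets $S_t$ successively, all outside $Q_{r+1}$ and hence inside $\Omega_\varepsilon$.

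ii. The ratio $h(x,z(s))/h(x,z(0))$ equals $\exp(sx-s^3x^2)$ times a positive continuous function of $s$. Let $t\ge1$, $x\in[t,t+1]$ and $v=s\sqrt t$. The exponent is at most $\sqrt t(v-v^3)+1$, and for $v\le1$ it is at least $\sqrt t(v-v^3)-3$. Since $v-v^3>1/3$ on $[1/2,2/3]$, there is $c>0$ such that, for large $t$,
$$\int H_t\,d\beta\ge c\,t^{-1/2}e^{\sqrt t/3}H_t(z(0)).$$
For $v\ge0$ outside $[1/4,1]$, we have $v-v^3\le1/4$. Also, $H_t\le H_t(z(0))$ on $\Lambda$ for large $t$. Hence $S_t\subset\{z(s):1/4\le s\sqrt t\le1\}$ for large $t$. These arcs are disjoint as $t$ runs through the powers of $25$. $\square$

For $l\ge0$, let $B_l=[-1,1]\times[1,l+2]$, a compact subset of $\Omega_\varepsilon$. Choose $b_l>0$ such that $h(\cdot,z)\ge b_lf_\varepsilon$ for all $z\in B_l$.

**Lemma 14.** *Let $f_0=f_\varepsilon$, $0<a\le\alpha(B_0)$ and $\gamma=a\varepsilon/4$. Suppose that (11) holds with $B\subset\Omega_\varepsilon$ and $\xi\le1/2$. For $L>0$ put*
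$$\zeta=\xi+\mathbb P_\pi(G(\varepsilon,L))+e^{-2\gamma^2L}\,\mathbb P_\pi(R\ge\varepsilon).$$
*Then the expectation of $\Pi(\|f_P-f_\varepsilon\|\le\gamma\mid X_1,\dots,X_n,y)$ is at most*
$$\frac{2\zeta}{(ab_0\varepsilon)^n\,\mathbb P_\pi(R\ge\varepsilon)}.\tag{12}$$
*If $B\subset B_l$, it is also at most*
$$2\zeta\,(ab_l)^{-n}.\tag{13}$$

*Proof.* Suppose that $E(\pi,B)$ occurs and $\|f_P-f_\varepsilon\|\le\gamma$. By Proposition 1, all weights are less than $\varepsilon$ and $P(\Omega_\varepsilon)\le\gamma$. In particular, $R\ge1-\gamma\ge\varepsilon$ and $P(B_0)\le\gamma$.

Let $T$ be the set of unobserved species of weight at most $1/L$. There are fewer than $L$ other unobserved species. If $G(\varepsilon,L)$ fails, their total weight is at most $1-\varepsilon$, so $\sum_{j\in T}P_j\ge\varepsilon-\gamma\ge\varepsilon/2$. Given weights and labels with this property, (II) shows that $\sum_{j\in T}P_j\mathbb I_{\{Z_j\in B_0\}}$ has mean at least $2\gamma$. By Hoeffding's inequality, it is at most $\gamma$ with probability at most $e^{-2\gamma^2L}$. Together with (I), this proves
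$$\Pi(\|f_P-f_\varepsilon\|\le\gamma\mid y)\le\zeta.$$
By Fubini's theorem, the numerator of the posterior probability in the statement has expectation at most $\zeta$.

For the denominator, $D_n\ge b_l^n\,\mathbb E[P(B_l)^n\mid y]$ for every $l$. Condition on the weights, labels and observed atoms, within $E(\pi,B)$. The conditional mean of $P(B_0)$ is at least $aR$. If $B\subset B_l$, that of $P(B_l)$ is at least $1-R+aR\ge a$. Jensen's inequality and (I) give, respectively,
$$D_n\ge\tfrac12(ab_0\varepsilon)^n\,\mathbb P_\pi(R\ge\varepsilon),\qquad D_n\ge\tfrac12(ab_l)^n.\qquad\square$$

*Proof of Proposition 4.* Full support follows from Proposition 1. Suppose that (4) fails for some $\varepsilon$. Then for each $l\ge1$ there is a partition $\pi$, of some size $m=m_l$, with
$$\mathbb P_\pi(G(\varepsilon,l^2m))<\xi:=e^{-l^2m}\,\mathbb P_\pi(R\ge\varepsilon).$$
Lemmas 12 and 13.i give $y$ satisfying (11) with $B=\Omega_\varepsilon$. Take $a=\alpha(B_0)$, $L=l^2m$ and $n=lm$. The bound (12) is at most
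$$6\{(ab_0\varepsilon)^{-l}e^{-2\gamma^2l^2}\}^m,$$
which tends to zero as $l\to\infty$. Since $n\to\infty$ and $m/n\to0$, robustness fails at $f_\varepsilon$. $\square$

*Proof of Theorem 3.* It is clear that i implies ii.

Assume iii. The support is full, because $G(\varepsilon,L)$ implies $\max_jP_j<\varepsilon$. This settles the sample sizes with $m_n=0$. For $m\ge1$, (I) and (3) give $\mathbb P(G(\varepsilon,Cm)\mid y)\ge e^{-Cm}$ for every $y$. With $L=Cm_n$, inequality (10) becomes
$$D_n\ge(a/e)^{Cm_n}e^{-cn/2}=e^{-cn/2-o(n)}.$$
Lemma 9 now gives i.

Finally, suppose that iii fails for some $\varepsilon$. Since $G(\varepsilon,L)$ shrinks as $\varepsilon$ decreases, we may assume $\varepsilon\le1/2$. Put $a=1/2$ and $\gamma=\varepsilon/8$. For each $l\ge1$, choose $M_l\ge1$ such that
$$6(b_l/2)^{-l}e^{-2\gamma^2M_l}\le1/l.\tag{14}$$
Then choose a partition $\pi_l$, of size $m_l$, with
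$$\mathbb P_{\pi_l}(G(\varepsilon,M_lm_l))<\xi_l:=e^{-M_lm_l}.$$
These choices do not involve the base measure, which we now construct.

Let $\lambda_l$ be the uniform distribution on $\Lambda_l=[-l,l]\times[1/l,l+1]$. Let $\beta_0$ be uniform on $B_0$, and define
$$\beta_l=(1-w_l)\beta_{l-1}+\tfrac12w_l(\lambda_l+\nu_{l+2}),$$
where $w_l>0$ and $\sum_lw_l\le1/2$. The measure $\beta_l$ is carried by $\Lambda_l\cup\Gamma_{l+2}$, and $\Gamma_{l+2}\subset B_l$. By Lemmas 12 and 13.ii, there is a product of intervals $I_l$ such that
$$\mathbb P(E(\pi_l,B_l)\mid Y\in I_l)>1-\xi_l\tag{15}$$
when the atoms have law $\beta_l$.

The events in (15) involve at most $m_l$ atoms, so their probabilities are continuous in the law of the atoms for the total variation distance. Choose the numbers $w_l$ recursively, with $\sum_{i>l}w_i$ so small that (15) remains true under the limit $\alpha=\lim_i\beta_i$. This limit is diffuse, has support $\mathbb X$, and satisfies $\alpha(B_0)\ge1/2$.

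For this base measure, averaging in (15) gives $y_l\in\mathbb R^{m_l}$ satisfying (11) with $\pi_l$, $B_l$ and $\xi_l$. Apply (13) with $L=M_lm_l$ and $n=lm_l$. Since $\zeta\le3e^{-2\gamma^2M_lm_l}$, inequality (14) bounds the expected posterior probability of $\{\|f_P-f_\varepsilon\|\le\gamma\}$ by $1/l$. As $n\to\infty$ and $m_l/n\to0$, the posterior is not robust at $f_\varepsilon$, and ii fails. $\square$
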